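\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Eon}{\mathcal{E}_{\mathrm{on}}}
\newcommand{\Eba}{\mathcal{E}_{\mathrm{ba}}}
\newcommand{\Pon}{\Pi_{\mathrm{on}}}
\newcommand{\Pba}{\Pi_{\mathrm{ba}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\og}{\overline{g}}
\newcommand{\orr}{\overline{r}}

\title{The Exact Price of Learning to Survive\\ in Bandits with Crowd Externalities}
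\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with crowd externalities, each pull yields a reward and enrolls a random number of subjects in the next batch. A learner may therefore lose its whole crowd before it knows the arms. We determine how well it can survive, and what survival costs. Write its extinction probability on model $\theta$, from $x$ initial subjects, as $e^{-xE(\theta)}$. For every totally bounded class of models with bounded likelihood ratios, we characterize all the functions $E$ that one algorithm can achieve. In batches, they form the greatest solution of a set-valued Galton--Watson equation. With one pull at a time, they are given by an explicit family of linear inequalities. Both lower bounds hold for every $x$, without any prefactor. We then prove that a linear program gives the exact first-order trade-off between these exponents and the regret on crowds that are not worth sustaining. For logistic growth with $d$ features, online learning divides the oracle exponent by at most about $d+1$, or $2\sqrt d$ for symmetric features, whatever the number $K$ of arms. Batching is asymptotically free near criticality, and can cost a factor $K$ elsewhere.
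\end{abstract}

\section{Introduction}
This paper studies the bandit problem of \citet{Laroche}, in which the number of samples in a batch, called the \emph{crowd}, is produced by the pulls of the previous batch. Its distinctive difficulty is that there is only one trajectory, and an empty crowd stays empty. The following example illustrates the questions that we answer.

\begin{example}[Launching a product]
A firm has $x$ early users and $K$ possible offers. Every day, each user receives an offer, brings in or costs some money, and then leaves, stays, or stays and recruits friends. If the product is viable, the firm should keep a user base alive. Otherwise it should wind the product down as profitably as it can. It knows neither which case holds nor which offers retain users.
\end{example}

A firm that knew the arms would lose a viable crowd with probability $e^{-x\lambda^*}$ at best, where $\lambda^*$ comes from the Galton--Watson equation $q=f(q)$ of the safest arm. A learner has to share its subjects among competing hypotheses. What replaces $q=f(q)$ for a learner? And how much money must it give up on non-viable products in order to be that safe on viable ones? We answer both questions for a general class $\Theta$ of models, which encodes the learner's prior knowledge.

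\begin{assumption}[Standing assumptions]\label{ass}
A pull returns an observed outcome $y$ in a probability space $(\mathcal Y,\nu)$, with growth $g(y)\in\{0,\dots,G\}$ and reward $r(y)\in[-1,1]$. We have $\nu(g=0)>0$ and $\nu(g\ge2)>0$.
\begin{enumerate}[label=A1(\roman*),leftmargin=1.6cm,nosep]
\item Under model $\theta$, pulls are independent, and those of arm $k$ have density $e^{\ell_{\theta,k}}$ with respect to $\nu$.
\item There is a constant $L$ such that $|\ell_{\theta,k}(y)|\le L$ for all $\theta,k,y$.
\item For each $\epsilon>0$, $\Theta$ splits into finitely many cells of diameter at most $\epsilon$ for the distance $\sup_{k,y}|\ell_{\theta,k}(y)-\ell_{\theta',k}(y)|$.
\end{enumerate}
\end{assumption}

When $\mathcal Y$ is finite, every class whose probabilities are bounded away from zero qualifies. We require no convexity, parametric form, gap, or known safe arm.

Batched bandits are usually studied with batch sizes chosen by the learner \citep{Perchet,Gao}. In \citet{Shah}, past rewards affect the types of future subjects. \citet{Laroche} let pulls affect their number. They analyse a fluid approximation and a UCB algorithm, but do not determine the chance that the crowd dies during learning. They leave open the use of prior knowledge and a dedicated study of unsustainable instances. Branching processes with \emph{known} laws are controlled by \citet{Mannor} and \citet{Etessami}. Replenishable knapsacks \citep{KK,Bernasconi} rely on a known action that restores the budget.

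The closest work concerns survival bandits, posed as an open problem by \citet{Perotto}; see \citet{Veroutis} for an empirical study. \citet{Riou} consider unrelated arms, pulled one at a time. They show that splitting the budget among the arms in advance gives a Pareto-optimal ruin probability, exactly so for rewards in $\{-1,0,1\}$. The even split guarantees a fraction $1/K$ of the oracle exponent. This identifies some boundary points of the achievable region for one class. To our knowledge, the whole region, structured classes and batches have not been treated. Trade-offs between exponents also arise in fixed-budget identification, where \citet{Komiyama} obtain the minimax rate as a limit of optimization problems over functions of more and more variables.

We borrow several tools. They are exponential tilting from ruin theory \citep{Asmussen}, the Hellinger transform \citep{Torgersen}, approachability by potentials \citep{Blackwell,CBL}, self-generating sets \citep{APS}, normalized maximum likelihood \citep{Shtarkov}, and information constraints in the style of \citet{Chernoff} and \citet{GL}.

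Our contributions are organized as follows. Section~\ref{sec:problem} states the problem and defines two convex sets of exponents. Section~\ref{sec:analysis} shows that they are exactly the achievable sets, online (Theorem~\ref{th:online}) and in batches (Theorem~\ref{th:batched}). Section~\ref{sec:algo} gives the algorithms, the exact trade-off between survival and regret (Theorem~\ref{th:joint}), and the extension to a capped crowd (Theorem~\ref{th:cap}). Section~\ref{sec:examples} computes the price of learning in examples. Section~\ref{sec:conclusion} concludes. The proofs that are not in the main text are in Appendix~\ref{sec:proofs}.

\section{Problem formalization}\label{sec:problem}
\subsection{Problem statement}
The crowd starts at $X_0=x$. In the \emph{batched} protocol, at step $t$ the agent chooses $N_t\in\mathbb N^K$ with $|N_t|=X_t$, and pulls each arm $k$ exactly $N_{t,k}$ times. Then $X_{t+1}$ is the sum of the growths. In the \emph{online} protocol it pulls one arm, and $X_{t+1}=X_t-1+g(Y_t)$. Play stops at $\tau=\inf\{t:X_t=0\}$. An online agent can imitate a batched one by serving one generation after another. Algorithms may randomize and may depend on $x$ and on the class. We write $q_\theta=\PP_\theta(\tau<\infty)$. There is no cap on the crowd until Theorem~\ref{th:cap}.

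Notations: $|n|$ is the sum of the entries of $n$, and $\Delta_S$ is the set of finitely supported distributions on $S$. A \emph{prior} is an element $p$ of $\Delta_\Theta$, and $\ip pE=\sum_\theta p_\theta E(\theta)$. Let $\Q$ be the law of the interaction when all outcomes are drawn from $\nu$. Let $\Lk_t(\theta)$ be the product of the $\theta$-densities of the outcomes seen before step $t$. It is the density of $\PP_\theta$ with respect to $\Q$ on the history $\mathcal F_t$.

Put $H=L-\ln\nu(g=0)$. The first $x$ growths all vanish with probability at least $e^{-Hx}$, so no exponent exceeds $H$. A \emph{profile} is a function $E:\Theta\to[0,H]$.

\begin{problem}\label{pb:1}
A profile $E$ is \emph{achievable} if there are algorithms, one for each $x$, such that $\liminf_{x\to\infty}-\frac1x\ln q_\theta\ge E(\theta)$ for all $\theta\in\Theta$. Find all the achievable profiles.
\end{problem}

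Survival is not always desirable. Let $\og_k$ and $\orr_k$ be the mean growth and reward of arm $k$, and let
\[
\rho=\sup\{\ip w\orr: w\in\Delta_{[K]},\ \ip w\og\ge1\},\qquad\sup\emptyset=-\infty .
\]
A model is \emph{sustainable} if $\max_k\og_k>1$ and $\rho>0$. It is \emph{unsustainable} if $\min_k\og_k<1$ and $\rho<0$. These are the strict forms of Case (c) and Cases (a-b) of \citet{Laroche}. For an unsustainable model $\omega$, let $M_k$ be the total number of pulls of arm $k$, and set
\[
V=\max_{k:\,\og_k<1}\frac{\orr_k}{1-\og_k},\qquad \Gamma_k=V(1-\og_k)-\orr_k,\qquad \mathrm{Reg}_\omega=\sum_k\Gamma_k\,\E_\omega M_k .
\]
Property~\ref{pr:regret} shows that $\mathrm{Reg}_\omega$ is the regret against the best algorithm that knows $\omega$.

\begin{problem}\label{pb:2}
Let all the models of $\Theta$ be sustainable. Let $\Omega$ be a nonempty set of unsustainable models that satisfy A1(i)--(ii), and let $R:\Omega\to[0,\infty)$. Assume that $\Omega$ is compact and $R$ is continuous for total variation, as is automatic if $\Omega$ is finite. The pair $(E,R)$ is \emph{achievable} if some algorithms achieve $E$ and also satisfy $\limsup_{x\to\infty}\mathrm{Reg}_\omega/x\le R(\omega)$ for all $\omega\in\Omega$. Find all the achievable pairs.
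\end{problem}

\subsection{Model of the uncertainty as defective branching processes}
We attach a branching process to each prior by taking the geometric mean of the densities. This mean has mass at most one. The missing mass measures how much the arm reveals about the model.

\begin{definition}[Exponents of a prior]
For $p\in\Delta_\Theta$ and $s\ge0$, let
\[
\psi_k(p,s)=-\ln\int\exp\Big(\sum_\theta p_\theta\ell_{\theta,k}(y)-sg(y)\Big)\nu(dy),\qquad
\lambda_k(p)=\max\{s\ge0:\psi_k(p,s)\ge s\}.
\]
Let $\Lambda(p)=\max_k\lambda_k(p)$, and let $\lambda^*(\theta)$ be the value of $\Lambda$ at the point mass on $\theta$.
\end{definition}

At a point mass, $e^{-\lambda_k}$ is the smallest fixed point of the offspring generating function of arm $k$. It is therefore the extinction probability of that arm from one subject \citep{AN}.

\begin{definition}[Online region]
$\Eon$ is the set of profiles $E$ such that $\ip pE\le\Lambda(p)$ for every prior $p$.
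\end{definition}

\begin{definition}[Batched region]
For a nonempty set $S$ of profiles, let $h_S(p)=\sup_{E\in S}\ip pE$ and
\[
\T S=\Big\{E\in[0,H]^\Theta:\ \exists w\in\Delta_{[K]}\ \ \forall p\in\Delta_\Theta,\ \ \ip pE\le\sum_kw_k\,\psi_k\big(p,h_S(p)\big)\Big\}.
\]
We call $w$ a \emph{witness} for $E$. Let $S_0=[0,H]^\Theta$, $S_{t+1}=\T S_t$ and $\Eba=\bigcap_tS_t$. We write $h$ for $h_{\Eba}$.
\end{definition}

With one arm and one model, the equation $S=\T S$ for $S=[0,-\ln q]$ is $q=f(q)$.

\section{Analysis}\label{sec:analysis}
\subsection{Properties of the regions}
Property~\ref{pr:psi} shows that lowering an exponent by a fixed fraction creates some slack at every pull. The algorithms use this slack to pay for learning over an unbounded time.

\begin{property}[Properties of $\psi$]\label{pr:psi}
The function $\psi_k$ takes values in $[0,H]$, is nondecreasing in $s$, and is jointly concave in $(p,s)$. In particular, $\psi_k(p,s)\ge s$ if and only if $s\le\lambda_k(p)$. With $\kappa=e^{-L-HG}\,\mathrm{Var}_\nu(g)>0$,
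\begin{equation}\label{eq:slack}
\psi_k(p,\alpha s)\ge\alpha\,\psi_k(p,s)+\tfrac\kappa2\alpha(1-\alpha)s^2\qquad\text{for }\alpha\in[0,1],\ s\in[0,H].
\end{equation}
\end{property}

\begin{property}[Fixed point]\label{pr:fixed}
The sets $S_t$ decrease. They and $\Eba$ are convex, compact for pointwise convergence, and closed under lowering a profile. We have $\Eba=\T\Eba$, and $\Eba$ contains every $S$ such that $S\subset\T S$.
\end{property}

\begin{property}[Regret on unsustainable models]\label{pr:regret}
Sustainability and unsustainability are open conditions on the means. On unsustainable models, $V$ is continuous, $\Gamma_k\ge0$, and $\Gamma_k>0$ if $\og_k\ge1$. The expected reward of the first $t$ steps tends to $xV-\mathrm{Reg}_\omega$. If $\mathrm{Reg}_\omega<\infty$, then $\E_\omega|M|\le C_\omega(x+\mathrm{Reg}_\omega)$ and $\sum_k(1-\og_k)\E_\omega M_k=x$.
\end{property}

\subsection{The achievable extinction exponents}
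The next two theorems solve Problem~\ref{pb:1}. We prove the lower bounds here. The upper bounds rest on the algorithms of Section~\ref{sec:algo}.

\begin{theorem}[Online survival]\label{th:online}
The achievable profiles of the online protocol are exactly those of $\Eon$. More precisely:
\begin{enumerate}[label=(\roman*),nosep]
\item For every algorithm, every $x$ and every prior $p$, we have $\prod_\theta q_\theta^{\,p_\theta}\ge e^{-x\Lambda(p)}$.
\item For $E\in\Eon$ and $\epsilon>0$, there are a constant $C$ and algorithms such that $q_\theta\le Ce^{-x(E(\theta)-\epsilon)}$ for all $x$ and $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $s>\Lambda(p)$, so that $\psi_k(p,s)<s$ for all $k$. Let $\widetilde\PP$ give arm $k$ the density $\exp(\sum_\theta p_\theta\ell_{\theta,k}-sg+\psi_k(p,s))$. By concavity, its mean growth is $\partial_s\psi_k(p,s)\le\psi_k(p,s)/s<1$. Every arm is thus subcritical, and $\widetilde\E\tau\le C_{p,s}\,x$ for every algorithm. At extinction, $\sum_{t<\tau}(g(Y_t)-1)=-x$. Writing $k_t$ for the arm pulled at step $t$, H\"older's inequality gives
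\begin{align}
\prod_\theta\PP_\theta(\tau\le T)^{p_\theta}&\ge\E_\Q\Big[\mathbf 1_{\tau\le T}\prod_\theta\Lk_\tau(\theta)^{p_\theta}\Big]\nonumber\\
&=\widetilde\E\Big[\mathbf 1_{\tau\le T}\exp\sum_{t<\tau}\big(sg(Y_t)-\psi_{k_t}(p,s)\big)\Big]
\ge e^{-sx}\Big(1-\frac{C_{p,s}\,x}T\Big).\label{eq:onlinelb}
\end{align}
Letting $T\to\infty$ and then $s\downarrow\Lambda(p)$ proves (i). Hence achievable profiles lie in $\Eon$. Part (ii) follows from Lemma~\ref{lem:online}. It gives achievability when $\epsilon$ tends to $0$ slowly enough with $x$.
\end{proof}

\begin{theorem}[Batched survival]\label{th:batched}
The achievable profiles of the batched protocol are exactly those of $\Eba$, the greatest solution of $S=\T S$. More precisely:
\begin{enumerate}[label=(\roman*),nosep]
\item For every algorithm and every $x$, the profile $\theta\mapsto-\frac1x\ln q_\theta$ belongs to $\Eba$.
\item For $E\in\Eba$ and $\epsilon>0$, there are a constant $C$ and algorithms such that $q_\theta\le Ce^{-x(E(\theta)-\epsilon)}$ for all $x$ and $\theta$.
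\end{enumerate}
\end{theorem}

\begin{proof}
Let $A$ be an event and $S$ a set of profiles. Suppose that, whatever happens in the first batch, the function $\theta\mapsto-\ln\PP_\theta(A\mid\mathcal F_1)$ lies in $X_1S$. H\"older's inequality and independence within the batch give
\[
\prod_\theta\PP_\theta(A\mid N_0)^{p_\theta}\ge\E_\Q\Big[e^{-X_1h_S(p)}\prod_\theta\Lk_1(\theta)^{p_\theta}\,\Big|\,N_0\Big]=\exp\Big(-\sum_kN_{0,k}\psi_k(p,h_S(p))\Big).
\]
The law of $N_0$ does not depend on $\theta$. So Jensen's inequality yields
\begin{equation}\label{eq:onebatch}
-\sum_\theta p_\theta\ln\PP_\theta(A)\le\sum_k\E[N_{0,k}]\,\psi_k(p,h_S(p)).
\end{equation}
We claim that for every algorithm, every $x$ and every $T\ge1$,
\begin{equation}\label{eq:batchlb}
\big(\theta\mapsto-\tfrac1x\ln\PP_\theta(\tau\le T)\big)\in S_{T-1}.
\end{equation}
This holds for $T=1$ by the definition of $H$. After one batch, an algorithm continues as an algorithm started from $X_1$. Thus \eqref{eq:onebatch}, with $A=\{\tau\le T+1\}$ and $S=S_{T-1}$, gives the induction step, with witness $\E N_0/x$. Since $q_\theta\ge\PP_\theta(\tau\le T)$, part (i) follows. If $E$ is achievable, it is the pointwise limit of the profiles $\min(E,-\frac1x\ln q)$. It then lies in $\Eba$ by Property~\ref{pr:fixed}.

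For (ii), let $w$ be a witness for $E\in\T\Eba$. Choose $N_0$ with $|N_0|=x$ and $N_{0,k}\ge\lfloor xw_k\rfloor$, and apply Lemma~\ref{lem:batched} with $U=xE-KH$. Achievability follows as before.
\end{proof}

The iteration that defines $\Eba$ converges geometrically.

\begin{property}[Speed of the iteration]\label{pr:speed}
If $\inf_\theta\lambda^*(\theta)>0$, there are $\alpha_t\in(0,1]$ with $1-\alpha_t\le Ce^{-ct}$ and $\alpha_tS_t\subset\Eba\subset S_t$.
\end{property}

\begin{remark}[Survival bandits]
Theorem~\ref{th:online} also covers a real budget with bounded increments $g-1$, as in \citet{Riou}. Let $g$ take values in $[0,G]$, with $\nu(g<1)>0$ and $\nu(g>1)>0$. Stop when $X_t\le0$, and let $H$ be any upper bound on $\Lambda$. The online proofs use neither $\psi_k\le H$ nor integrality, except to rule out an overshoot at ruin. The overshoot is at most $1$, which replaces $x$ by $x+1$ in (i).
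\end{remark}

\section{Bandit algorithms}\label{sec:algo}
\subsection{Surviving}
Both algorithms receive an accuracy $\epsilon$ and a target $U:\Theta\to[0,Hx]$ for $-\ln q_\theta$. Set
\[
\delta=\min\{1/2,\ \epsilon/(1+H)\},\qquad\sigma=\kappa\delta^3/4 .
\]
Discard the models with $U(\theta)\le\delta x$; if none remains, play arbitrarily. Split $\Theta$ into finitely many cells of diameter at most $\sigma/4$. In each cell with a remaining model, choose a remaining model that maximizes $U$ over the cell up to $\delta x$. These representatives form a set $F$, whose size is bounded independently of $x$ and $U$. The representative $\hat\theta$ of a remaining model $\theta$ satisfies
\begin{equation}\label{eq:rep}
(1-\delta)U(\hat\theta)\ge U(\theta)-\epsilon x .
\end{equation}

\begin{algo}[Online version]\label{alg:online}
Given $E\in\Eon$, take $U=xE$ and $\eta=\sigma/(L+HG)^2$. At step $t$:
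\begin{enumerate}[nosep]
\item For $\theta\in F$, compute $Z_t(\theta)=\ln\Lk_t(\theta)+(1-\delta)E(\theta)(x-X_t)$.
\item Set $p_t(\theta)\propto e^{\eta Z_t(\theta)}$ and $s_t=(1-\delta)\ip{p_t}E$.
\item Pull an arm that maximizes $\psi_k(p_t,s_t)$.
\end{enumerate}
\end{algo}

The weights form a tempered posterior with an optimistic bias, as in \citet{KB} and \citet{Zhang}. Here the bias is proportional to the number of subjects lost so far.

A batch can change the likelihoods too much for this small-step rule. The batched algorithm instead tracks the exponent $u_t(\theta)$ that it still owes to each model. We say that $N\in\mathbb R_+^K$ \emph{supports} $U:\Theta\to\mathbb R$ if
\[
\ip pU\le\sum_kN_k\,\psi_k(p,h(p))\qquad\text{for every prior }p .
\]

\begin{algo}[Batched version]\label{alg:batched}
Given a first batch $N_0$ that supports $U$, replace $U$ by its positive part and set $u_0=(1-\delta)U$ on $F$. At step $t$:
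\begin{enumerate}[nosep]
\item If $t\ge1$, take the $w\in\Delta_{[K]}$ of least Euclidean norm such that
\[
\ip p{u_t}\le(1-\delta)X_t\sum_kw_k\psi_k(p,h(p))\qquad\text{for all }p\in\Delta_F .
\]
Choose $N_t$ with $|N_t|=X_t$ and $N_{t,k}\ge\lfloor X_tw_k\rfloor$.
\item Play $N_t$. Let $l_t(\theta)=\ln(\Lk_{t+1}(\theta)/\Lk_t(\theta))$ be the log-likelihood of the batch.
\item Set $a_t=\max_{p\in\Delta_F}\{\ip p{u_t+l_t}-(1-\delta)X_{t+1}h(p)\}$ and $u_{t+1}=u_t+l_t-a_t$.
\end{enumerate}
\end{algo}

Both algorithms also make the crowd grow. Let $B(C,m)$ be the event that the crowd ever dies, or stays below $m$ during the first $Cm$ steps.

\begin{lemma}[Online guarantee]\label{lem:online}
For each $\epsilon>0$ there is $C$ such that Algorithm~\ref{alg:online} satisfies $\PP_\theta(B(C,m))\le Ce^{-x(E(\theta)-\epsilon)}$ for all $E\in\Eon$, $\theta\in\Theta$ and $x,m\ge1$.
\end{lemma}

\begin{lemma}[Batched guarantee]\label{lem:batched}
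For each $\epsilon>0$ there is $C$ with the following property. Whenever $N_0$ supports $U$ and $x=|N_0|\ge1$, Algorithm~\ref{alg:batched} is well defined and $\PP_\theta(B(C,m))\le Ce^{-U(\theta)+\epsilon x}$ for all $\theta\in\Theta$ and $m\ge1$.
\end{lemma}

\subsection{Surviving when it pays}
We turn to Problem~\ref{pb:2}. Before it lets a crowd die, the agent must collect enough evidence against every sustainable model. In batches, it must also avoid any allocation that puts too much at risk at once. Let $D_k(\omega,\theta)=\int e^{\ell_{\omega,k}}(\ell_{\omega,k}-\ell_{\theta,k})\,d\nu$ be the Kullback--Leibler divergence on arm $k$.

\begin{definition}[Plans]
Fix a profile $E$ and a model $\omega\in\Omega$, with means $\og_k$ and gaps $\Gamma_k$. An \emph{online plan} is a vector $n\in\mathbb R_+^K$ such that
\[
\sum_kn_k(1-\og_k)=1,\qquad\sum_kn_kD_k(\omega,\theta)\ge E(\theta)\quad\text{for all }\theta\in\Theta .
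\]
Its cost is $\ip n\Gamma$. A \emph{batched plan} is a sequence $(n_t)_{t\ge0}$ in $\mathbb R_+^K$ such that $|n_0|=1$ and, for all $t$,
\[
|n_{t+1}|=\ip{n_t}\og,\qquad n_t\text{ supports }E-I_t,\qquad\text{where }I_t(\theta)=\sum_{s<t}\sum_kn_{s,k}D_k(\omega,\theta).
\]
Its cost is $\sum_t\ip{n_t}\Gamma$.
\end{definition}

In both cases the cost and the constraints are linear in the plan.

\begin{theorem}[Survival against regret]\label{th:joint}
In Problem~\ref{pb:2}:
\begin{enumerate}[label=(\roman*),nosep]
\item $(E,R)$ is achievable online if and only if $E\in\Eon$ and every $\omega\in\Omega$ has an online plan of cost at most $R(\omega)$.
\item $(E,R)$ is achievable in batches if and only if there is $w\in\Delta_{[K]}$ such that every $\omega\in\Omega$ has a batched plan with $n_0=w$ and cost at most $R(\omega)$.
\end{enumerate}
\end{theorem}

For instance, suppose that $\omega$ has a unique best arm $k$. Online, a profile $E\in\Eon$ is compatible with regret $o(x)$ on $\omega$ exactly when $E(\theta)\le D_k(\omega,\theta)/(1-\og_k)$ for all $\theta$.

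Finally, we restore the capacity $x_\top$ of \citet{Laroche}, at which the crowd is truncated after each step. The regions do not change. They also describe the probability of missing the optimal profit.

\begin{theorem}[Capped crowd]\label{th:cap}
Let the cap $x_\top\ge x$ and the horizon $T$ depend on $x$, with $T/x\to\infty$ and $\ln T=o(x)$.
\begin{enumerate}[label=(\roman*),nosep]
\item With $\PP_\theta(\tau\le T)$ in place of $q_\theta$, the achievable profiles are still those of $\Eon$ and $\Eba$.
\item In the batched protocol, suppose also that all models are sustainable, $x_\top/x\to\infty$ and $\ln x_\top=\mathcal O(x)$. Even an algorithm that knows $\theta$ has expected total reward at most $\rho(\theta)x_\top T+\mathcal O_\theta(x)$. A profile $E$ lies in $\Eba$ if and only if some algorithms satisfy, for all $\theta$ and $\xi>0$,
\[
\PP_\theta\big(\text{the reward of the first $T$ batches is below }(\rho(\theta)-\xi)x_\top T\big)\le e^{-x(E(\theta)-o(1))}.
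\]
\end{enumerate}
\end{theorem}

\section{Analysis of examples}\label{sec:examples}
\begin{definition}[Price of learning]
The price $\Pon$ (resp.\ $\Pba$) of a class is the least $c\ge1$ such that $\lambda^*/c$ is achievable online (resp.\ in batches).
\end{definition}

Give each arm $\lfloor x/K\rfloor$ subjects and all their descendants. This is the crowd version of the splitting rule of \citet{Riou}. It achieves $\lambda^*/K$, so $\Pon\le\Pba\le K$. Theorem~\ref{th:online} gives the exact value, with the convention $0/0=1$:
\[
\Pon=\sup_p\ \ip p{\lambda^*}/\Lambda(p).
\]

In a \emph{logistic class}, only the growth is observed. It is $2$ with probability $e^{z_k}/(2\cosh z_k)$ and $0$ otherwise, where $z_k=z_k(\theta)\in[-b,b]$. Let $\phi=\ln\cosh$, with $\phi^{-1}$ its inverse on $\mathbb R_+$, and let $\bar z_k=\E_pz_k$. Direct computation gives
\begin{equation}\label{eq:logistic}
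\psi_k(p,s)-s=\E_p\phi(z_k)-\phi(s-\bar z_k),\qquad\lambda_k(p)=\bar z_k+\phi^{-1}\big(\E_p\phi(z_k)\big).
\end{equation}

\begin{corollary}[Features]\label{cor:linear}
Let $z_k(\theta)=\ip\theta{v_k}$ with known features $v_k\in\mathbb R^d$.
\begin{enumerate}[label=(\roman*),nosep]
\item For any number of arms, $\Pon\le(d+1)\cosh^2b$. Some such class has $\Pon=d$.
\item If the set of features is symmetric about the origin, $\Pon\le2\sqrt d\,\cosh^2b$. Some such class has $\Pon\ge2\sqrt d$, and on this class every splitting rule has price at least $2d$.
\end{enumerate}
\end{corollary}

The cost of batching ranges between the two extremes that $1\le\Pon\le\Pba\le K$ allows.

\begin{corollary}[Cost of batching]\label{cor:batching}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Fix a finite logistic class in which every model has some $z_k>0$, and multiply all the $z_k$ by $b$. Then $\Pba/\Pon\to1$ as $b\to0$.
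\item For every $K$ and $\epsilon>0$, some class with $K$ arms has $\Pon\le1+\epsilon$ and $\Pba\ge K-\epsilon$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
We characterized the extinction exponents of a learner, online and in batches, for arbitrary prior knowledge within Assumption~\ref{ass}. Both answers come from branching processes whose offspring laws are geometric means of the candidate models. We also determined the least regret that a given level of safety imposes on unsustainable crowds.

\paragraph{Perspectives:} The results are exact to first order in $x$, and we have not optimized the constants $C$. The algorithms work with a net of the class, and the batched one needs $h$. We make no claim of computational efficiency. Second-order terms, unbounded likelihood ratios, and crowds with several types of subjects are not covered.

\appendix
\section{Broader Impact}
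\begin{itemize}[nosep]
\item[(+)] \textbf{Sizing a launch:} the lower bounds give a number of subjects below which no algorithm can promise a prescribed risk of failure.
\item[(--)] \textbf{Indifference to content:} the algorithms keep a harmful product or message alive as readily as a useful one.
\end{itemize}

\section{Proofs}\label{sec:proofs}
Constants $C,c>0$ may change from line to line. They do not depend on $x$, and they depend on the true model only when a subscript says so.

\subsection{Properties}
\begin{proof}[Proof of Property~\ref{pr:psi}]
H\"older's inequality gives $\psi_k\ge0$ and joint concavity. Restricting the integral to $\{g=0\}$ gives $\psi_k\le H$. Monotonicity holds because $g\ge0$. Finally, $-\partial_s^2\psi_k$ is the variance of $g$ under the density $\exp(\sum_\theta p_\theta\ell_{\theta,k}-sg+\psi_k)$. For $s\le H$ this density is at least $e^{-L-HG}$, so the variance is at least $\kappa$. Strong concavity and $\psi_k(p,0)\ge0$ give \eqref{eq:slack}.
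\end{proof}

\begin{proof}[Proof of Property~\ref{pr:fixed}]
The pairs $(E,w)$ that satisfy the constraints of $\T S$ form a closed convex subset of the compact space $[0,H]^\Theta\times\Delta_{[K]}$. Hence $\T S$ is convex and compact. It contains $0$ and is closed under lowering. These properties pass to intersections. The map $\T$ is monotone. Therefore the $S_t$ decrease, $\T\Eba\subset\Eba$, and $S\subset\T S$ implies $S\subset S_t$ for all $t$.

The sets $\{E\in S_t:\ip pE\ge\lim_j h_{S_j}(p)\}$ are nonempty, compact and nested, so $h_{S_t}(p)\downarrow h(p)$. For $E\in\Eba$, take a witness for $E\in\T S_t$ for each $t$. Any limit point of these is a witness for $E\in\T\Eba$.
\end{proof}

\begin{proof}[Proof of Property~\ref{pr:regret}]
A model is sustainable if and only if some mixture has growth above $1$ and positive reward. Linear programming duality gives
\begin{equation}\label{eq:dual}
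\rho=\inf_{\mu\ge0}\max_k\{\orr_k+\mu(\og_k-1)\},
\end{equation}
and the infimum is attained when it is finite. These two descriptions show that both conditions are open.

Take an unsustainable model, with best arm $k_*$ in the definition of $V$. An arm with $\og_k=1$ has $\orr_k<0$. It cannot attain the maximum in any nearby model, so $V$ is continuous. If $\og_k<1$, then $\Gamma_k\ge0$ by definition. If $\og_k\ge1$, some mixture $w$ of $k$ and $k_*$ has growth $1$ and $w_k>0$. Then $w_k\Gamma_k=-\ip w\orr>0$.

Let $M(t)$ count the pulls before step $t$. Then
\begin{equation}\label{eq:balance}
\sum_k(1-\og_k)\E_\omega M_k(t)=x-\E_\omega X_t\le x .
\end{equation}
The regret bounds the pulls of the arms with $\og_k\ge1$, and \eqref{eq:balance} then bounds the others. This gives $\E_\omega|M|\le C_\omega(x+\mathrm{Reg}_\omega)$. If the regret is finite, the crowd therefore dies almost surely. Wald's identity gives $\sum_k(1-\og_k)\E_\omega M_k=x$ and an expected reward of $\sum_k\orr_k\E_\omega M_k=xV-\mathrm{Reg}_\omega$. If the regret is infinite, \eqref{eq:dual} and \eqref{eq:balance} bound the expected reward by $\mu x-c_\omega\E_\omega|M(t)|$, which tends to $-\infty$.
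\end{proof}

\begin{proof}[Proof of Property~\ref{pr:speed}]
The splitting rule of Section~\ref{sec:examples} achieves the constant profile $e_0=\inf_\theta\lambda^*(\theta)/K$. By Theorem~\ref{th:batched}, $e_0\in\Eba$. So $h_{S_t}\ge h\ge e_0$, and we may take $\alpha_0=e_0/H$. Suppose that $\alpha_tS_t\subset\Eba$. Then $h\ge\alpha_th_{S_t}$, and \eqref{eq:slack} together with $\psi_k\le H$ gives
\[
\psi_k(p,h(p))\ge\alpha_{t+1}\psi_k(p,h_{S_t}(p)),\qquad\alpha_{t+1}=\alpha_t+c\,\alpha_t(1-\alpha_t),\quad c=\min\{1,\kappa e_0^2/(2H)\}.
\]
Hence $\alpha_{t+1}S_{t+1}\subset\T\Eba=\Eba$, and $1-\alpha_{t+1}\le(1-c\alpha_0)(1-\alpha_t)$.
\end{proof}

\subsection{The survival algorithms}
Lemmas~\ref{lem:online} and~\ref{lem:batched} are trivial for discarded models, since $\delta\le\epsilon$. Fix a remaining model $\theta$, with representative $\hat\theta$. Both proofs end with the following step.

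\begin{lemma}[From likelihoods to survival]\label{lem:super}
Let $x_*\ge0$ and $\tau_*=\inf\{t:X_t\le x_*\}$. Suppose that $(W_{t\wedge\tau_*})$ is a nonnegative $\Q$-supermartingale with $W_0=1$, and that $\Lk_t(\theta)\le A\,W_t\,e^{HX_t-\sigma t/4}$ for all $t\le\tau_*$. Then $\PP_\theta(B(C,m))\le A(e^{Hx_*}+1)$ for all $m\ge1$ and $C\ge1+4H/\sigma$.
\end{lemma}

\begin{proof}
By optional stopping, $\PP_\theta(\tau_*<\infty)=\E_\Q[\mathbf 1_{\tau_*<\infty}\Lk_{\tau_*}(\theta)]\le Ae^{Hx_*}$. For $t=\lceil4Hm/\sigma\rceil\le Cm$, we have $\PP_\theta(\tau_*>t,\,X_t<m)\le Ae^{Hm-\sigma t/4}\le A$. These two events cover $B(C,m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:online}]
Put $s=\ip{p_t}E\in[\delta,H]$. Since $E\in\Eon$, some arm has $\psi_k(p_t,s)\ge s$. By \eqref{eq:slack} with $\alpha=1-\delta$, the chosen arm satisfies $\psi_{k_t}(p_t,s_t)\ge s_t+\sigma$.

Let $\Phi_t=\eta^{-1}\ln\sum_{\theta'\in F}e^{\eta Z_t(\theta')}$. The increments
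\[
Z_{t+1}(\theta')-Z_t(\theta')=\ell_{\theta',k_t}(Y_t)+(1-\delta)E(\theta')(1-g(Y_t))
\]
are at most $L+HG$ in absolute value. Hoeffding's lemma, applied under $p_t$, gives $\Phi_{t+1}-\Phi_t\le\ip{p_t}{Z_{t+1}-Z_t}+\sigma/2$. Consequently
\[
\E_\Q\big[e^{\Phi_{t+1}-\Phi_t}\mid\mathcal F_t\big]\le e^{s_t-\psi_{k_t}(p_t,s_t)+\sigma/2}\le e^{-\sigma/2}.
\]
So $W_t=e^{\Phi_t-\Phi_0+\sigma t/2}$ is a supermartingale up to $\tau$. We have $\Lk_t(\theta)\le e^{\sigma t/4}\Lk_t(\hat\theta)$, $Z_t(\hat\theta)\le\Phi_t$ and $e^{\Phi_0}=|F|^{1/\eta}$. Therefore
\[
\Lk_t(\theta)\le|F|^{1/\eta}e^{-(1-\delta)xE(\hat\theta)}\,W_t\,e^{HX_t-\sigma t/4}.
\]
Lemma~\ref{lem:super} with $x_*=0$, together with \eqref{eq:rep}, concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batched}]
\textbf{(I) $N_0$ supports the positive part $U_+$.} Write $p=\alpha p'+(1-\alpha)p''$, with $p'$ carried by $\{U>0\}$ and $p''$ by its complement. The cases $\alpha\in\{0,1\}$ are immediate. Otherwise $h(p)\ge\alpha h(p')$, because profiles are nonnegative. By Property~\ref{pr:psi},
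\[
\psi_k(p,h(p))\ge\alpha\psi_k(p',h(p'))+(1-\alpha)\psi_k(p'',0)\ge\alpha\psi_k(p',h(p')).
\]
Since $\ip p{U_+}=\alpha\ip{p'}U$, the claim follows. From now on $U\ge0$. Then $U/x\in\T\Eba=\Eba$, so $h\ge\delta$ on $\Delta_F$. Put $\tilde h=(1-\delta)h$. By \eqref{eq:slack},
\begin{equation}\label{eq:slack2}
(1-\delta)\psi_k(p,h(p))\le\psi_k(p,\tilde h(p))-\sigma\qquad\text{for }p\in\Delta_F .
\end{equation}

\textbf{(II) The algorithm is well defined.} For all $t$ and $p\in\Delta_F$,
\begin{equation}\label{eq:inv}
\ip p{u_t}\le X_t\tilde h(p).
\end{equation}
For $t=0$ this follows from $U/x\in\Eba$, and for $t\ge1$ from the choice of $a_{t-1}$. The restriction of $\Eba$ to $F$ is compact and convex. By the minimax theorem, some $E'\in\Eba$ therefore satisfies $u_t\le(1-\delta)X_tE'$ on $F$. A witness for $E'\in\T\Eba$ is feasible in Line 1. Rounding loses at most $KH$. With \eqref{eq:slack2}, we get for all $t\ge0$ and $p\in\Delta_F$
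\begin{equation}\label{eq:step}
\ip p{u_t}\le\sum_kN_{t,k}\psi_k(p,\tilde h(p))-\sigma X_t+KH .
\end{equation}

\textbf{(III) The normalizers $a_t$ are small.} Cover $\Delta_F$ by $J$ closed sets of $\ell_1$-diameter at most $\sigma/(4L+4GH)$. The number $J$ is bounded independently of $x$ and $U$. In the $j$-th set, let $p^j$ maximize $\ip p{u_t}$. This choice does not depend on the outcomes of batch $t$. We have $|l_t|\le LX_t$ and $X_{t+1}\le GX_t$, and $\tilde h$ is $H$-Lipschitz for the $\ell_1$ norm. Hence
\[
a_t\le\max_j\big\{\ip{p^j}{u_t+l_t}-X_{t+1}\tilde h(p^j)\big\}+\sigma X_t/4 .
\]
For a fixed prior, independence within the batch gives
\[
\E_\Q\big[e^{\ip p{l_t}-X_{t+1}\tilde h(p)}\mid\mathcal F_t\big]=\exp\Big(-\sum_kN_{t,k}\psi_k(p,\tilde h(p))\Big).
\]
Bounding the maximum of the exponentials by their sum and using \eqref{eq:step}, we find
\[
\E_\Q[e^{a_t}\mid\mathcal F_t]\le Je^{KH-3\sigma X_t/4}\le e^{-\sigma X_t/2}\qquad\text{if }X_t>x_*:=4(KH+\ln J)/\sigma .
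\]
So $W_t=\exp\sum_{s<t}(a_s+\sigma X_s/2)$ is a supermartingale up to $\tau_*$.

\textbf{(IV) Conclusion.} The updates telescope to $\ln\Lk_t(\hat\theta)=u_t(\hat\theta)-u_0(\hat\theta)+\sum_{s<t}a_s$. By \eqref{eq:inv}, $u_t(\hat\theta)\le HX_t$. Replacing $\hat\theta$ by $\theta$ adds at most $\frac\sigma4\sum_{s<t}X_s$ to the log-likelihood. For $t\le\tau_*$ we have $\sum_{s<t}X_s\ge t$, and thus
\[
\Lk_t(\theta)\le e^{-(1-\delta)U(\hat\theta)}\,W_t\,e^{HX_t-\sigma t/4}.
\]
Lemma~\ref{lem:super} and \eqref{eq:rep} conclude the proof.
\end{proof}

\subsection{Survival against regret}
We first describe what the agent does once the crowd is very large.

\begin{lemma}[Ending]\label{lem:ending}
For large $m$, in both protocols:
\begin{enumerate}[label=(\roman*),nosep]
\item Pulling one arm until the crowd dies or reaches $m$ takes at most $Cm^2$ pulls in expectation.
\item There is an algorithm, the \emph{ending}, that starts from any crowd in $[m,Gm)$ and has the following properties. It dies with probability at most $C_\theta e^{-c_\theta m}$ on each sustainable $\theta$. It makes at most $Cm^4$ pulls in expectation on each $\omega\in\Omega$.
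\end{enumerate}
\end{lemma}

\begin{proof}
(i) List the pulls one at a time. The number of subjects enrolled and not yet served is a random walk, which stays in $[0,Gm]$ until we stop. Its steps are bounded, and their variance is bounded below. By the Berry--Esseen theorem, it leaves this interval within any $Cm^2$ steps with probability at least $1/2$.

(ii) It suffices to give a batched algorithm. Round $i\ge1$ starts with a crowd in $[m^i,Gm^i)$. It splits one batch evenly among the arms, which leaves a crowd below $G^2m^i$. If the empirical means of this batch satisfy the definition of sustainability, it selects the arm of largest empirical growth. Otherwise it selects the arm of smallest empirical growth. It pulls the selected arm until the crowd dies or reaches $m^{i+1}$.

Let $\theta$ be sustainable. We use openness and Hoeffding's inequality. Except with probability $C_\theta e^{-c_\theta m^i}$, the selected arm is supercritical and at least $cm^i$ subjects remain. They then die with probability at most $e^{-c_\theta m^i}$. Summing over $i$ proves the first claim.

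On the compact set $\Omega$, the selected arm has mean growth at most $1-c$, except with probability $Ce^{-cm^i}$. A walk with bounded steps and drift at most $-c$ ever rises by $a$ with probability at most $e^{-c'a}$. So round $i+1$ starts with probability at most $Ce^{-cm^i}$. By (i), round $i$ takes at most $Cm^{2i+2}$ pulls in expectation once it has started. The total is at most $Cm^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:joint}, necessity]
Suppose that $(E,R)$ is achievable.

\textbf{Online.} Theorem~\ref{th:online} gives $E\in\Eon$. Fix $\omega$ and let $n^x=\E_\omega M/x$. By Property~\ref{pr:regret}, for large $x$ these vectors are bounded and satisfy the equality constraint, and $\E_\omega\tau<\infty$. Jensen's inequality and Wald's identity give
\[
-\ln q_\theta=-\ln\E_\omega\big[\Lk_\tau(\theta)/\Lk_\tau(\omega)\big]\le x\sum_kn^x_kD_k(\omega,\theta).
\]
Any limit point of $n^x$ is a plan of cost at most $R(\omega)$.

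\textbf{Batched.} Pass to a subsequence along which $\E N_0/x\to w$. This does not depend on the model. Fix $\omega$ and let $n_t^x=\E_\omega N_t/x$, with $N_t=0$ after extinction. Then $|n^x_{t+1}|=\ip{n^x_t}\og$. Since $q_\theta=\E_\omega[\PP_\theta(\tau<\infty\mid\mathcal F_t)\Lk_t(\theta)/\Lk_t(\omega)]$, Jensen's inequality gives
\[
-\ln q_\theta\le x\sum_{s<t}\sum_kn^x_{s,k}D_k(\omega,\theta)+\E_\omega\big[-\ln\PP_\theta(\tau<\infty\mid\mathcal F_t)\big].
\]
By Theorem~\ref{th:batched}(i), inequality \eqref{eq:onebatch} applies from step $t$ with $S=\Eba$. So the $p$-average of the last term is at most $x\sum_kn^x_{t,k}\psi_k(p,h(p))$. As $|n^x_t|\le G^t$, we may extract a further subsequence along which every $n^x_t$ converges. Each constraint involves finitely many steps and models, so the limit is a plan with $n_0=w$. By Fatou's lemma, its cost is at most $R(\omega)$.
\end{proof}

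\begin{proof}[Proof of Theorem~\ref{th:joint}, sufficiency]
Fix $\epsilon\in(0,1/4)$ and let $x$ be large. The agent guesses a model $\omega\in\Omega$ and follows its plan while the data agree with it. At the first disagreement it switches to a survival algorithm.

\textbf{(I) Blocks.} Fix $\omega$ and its plan. In batches, block $t$ is $n_t$, and we put $\bar x_t=|n_t|$. We have $\sum_{s<t}\sum_kn_{s,k}(1-\og_k)=1-\bar x_t\le1$. As in Property~\ref{pr:regret}, finite cost then implies $\sum_t\bar x_t<\infty$. Online, take an integer $j\ge|n|/\epsilon$, and put $n_t=n/j$ and $\bar x_t=1-t/j$ for $t\le j$. Define $I_t$ as for batched plans, so that $I_t\ge(1-\bar x_t)E$. In both cases, let $J\ge1$ be the first index with $\bar x_J\le2\epsilon$. Then
\begin{equation}\label{eq:final}
I_J\ge E-2H\epsilon .
\end{equation}
In batches, this is the constraint at step $J$ applied to point masses.

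\textbf{(II) The algorithm.} It uses a finite list of models of $\Omega$ and a number $\zeta\in(0,\epsilon/2]$, both chosen in (IV). In batches, it first plays a rounding of $x((1-\zeta)w+\zeta\mathbf 1/K)$, which counts as block $0$. Online, it pulls each arm $\lceil\zeta x/K\rceil$ times before block $0$. From these data it selects $\omega$ in the list. A batched block $t\ge1$ splits the current crowd in proportion to $n_t$, up to rounding. An online block $t\ge0$ pulls each arm $\lfloor xn_{t,k}\rfloor$ times.

After block $t-1$, for $1\le t\le J$, it runs \emph{test $t$} on the current crowd $X$ and likelihoods $\Lk$:
\[
|X-x\bar x_t|\le\epsilon x\qquad\text{and}\qquad\Lk(\theta)\le e^{-x(I_t(\theta)-\epsilon)}\Lk(\omega)\quad\text{for all }\theta\in\Theta .
\]
Passing test $t<J$ implies that the crowd is alive. If all the tests pass, the agent pulls the best arm $k_*$ of $\omega$ until the crowd dies or reaches $x^2$. If the first failure occurs at test $t+1$, it starts a \emph{rescue}.
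\begin{itemize}
\item Online, it starts Algorithm~\ref{alg:online} afresh with profile $E$ and accuracy $\epsilon$. Block $t$ has at most $\epsilon x$ pulls, so the crowd is at least $x(\bar x_t-2\epsilon)>0$.
\item In batches, the allocation $N_t$ of block $t$ is within $2\epsilon x$ of $xn_t$ in $\ell_1$ norm. It therefore supports $U=x(E-I_t-2H\epsilon)$. The agent treats block $t$ as the first batch of Algorithm~\ref{alg:batched}, with this target and accuracy $\epsilon/(1+\bar x_t)$, and continues that algorithm.
\end{itemize}
The rescue stops when the crowd reaches $x^2$, or after $Cx^2$ steps, with $C$ from Lemma~\ref{lem:online} or~\ref{lem:batched}. In the latter case, the agent pulls arm $1$ until the crowd dies or reaches $x^2$. Whenever the crowd reaches $x^2$, the agent runs the ending with $m=x^2$. On $\Omega$, everything that follows the tests takes $\mathcal O(x^8)$ pulls in conditional expectation, by Lemma~\ref{lem:ending}.

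\textbf{(III) Survival.} Let $\theta\in\Theta$ and fix $\omega$ in the list. For $t\ge1$, a change of measure to $\PP_\omega$ shows that the probability of selecting $\omega$ and passing tests $1,\dots,t$ is at most $e^{-x(I_t(\theta)-\epsilon)}$. For $t=0$ this quantity exceeds $1$.

Condition on the history before block $t$. The probability that test $t+1$ fails and the rescue does not reach $x^2$ is at most
\[
C\exp\big(-x\,[E(\theta)-I_t(\theta)-(2H+1)\epsilon]\big).
\]
Online, this follows from Lemma~\ref{lem:online} and $\bar x_tE\ge E-I_t$. In batches, it follows from Lemma~\ref{lem:batched}, because on that event the agent coincides with Algorithm~\ref{alg:batched} from block $t$ on. This includes the case where the crowd dies in block $t$.

The terms $I_t$ cancel in the product of the two bounds. By \eqref{eq:final}, passing all the tests has probability at most $e^{-x(E(\theta)-(2H+1)\epsilon)}$. Summing over $t$ and over the list, and adding the risk of the ending, gives
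\begin{equation}\label{eq:jointsurv}
q_\theta\le Ce^{-x(E(\theta)-(2H+2)\epsilon)}+C_\theta e^{-c_\theta x^2}.
\end{equation}

\textbf{(IV) Regret.} Each $\omega\in\Omega$ has an open neighbourhood $O_\omega$ and a number $\zeta_\omega>0$ with the following property. Let the true model be $\omega'\in O_\omega$ and let $\zeta\le\zeta_\omega$. Outside an event of probability $Ce^{-cx}$, if $\omega$ is selected, then all the tests pass, and the gaps of the pulls made up to test $J$ sum to at most $x(R(\omega')+\epsilon)$.

To see this, apply Hoeffding's inequality in each of the $J$ blocks to $g$ and to $\ell_{\omega,k}-\ell_{\theta,k}$, with $\theta$ in a fine finite net of $\Theta$. These functions are uniformly bounded, so their means are uniformly close under $\omega$ and $\omega'$. By induction on the blocks, the allocations, the crowds and the log-likelihood ratios are then as close to $xn_t$, $x\bar x_t$ and $xI_t$ as we wish, relative to $x$. The last approximation extends from the net to $\Theta$ by A1(iii). The bound on the gaps follows from the continuity of $\Gamma$ and $R$.

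Shrink $O_\omega$ so that, on it, $1-\og_{k_*}$ is bounded away from $0$ and is at least $\Gamma_{k_*}$. After test $J$ the crowd is at most $3\epsilon x$. By \eqref{eq:balance}, the subsequent pulls of $k_*$ add at most $3\epsilon x$ to the regret. They lead to a crowd of $x^2$ with probability at most $Ce^{-cx}$.

The list consists of the models $\omega$ of a finite subcover of $\Omega$, and $\zeta$ is the least of $\epsilon/2$ and their $\zeta_\omega$. On a class that is compact in total variation, the minimum distance estimate reaches any fixed accuracy from $cx$ samples per arm, except with probability $Ce^{-c'x}$. This is Hoeffding's inequality on the finitely many events that separate the points of a net \citep{Yatracos}. Take an accuracy that is small compared with a Lebesgue number of the subcover. The agent can then select an $\omega$ with $\omega'\in O_\omega$, except with probability $Ce^{-cx}$.

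All the exceptional events together contribute $\mathcal O(x^8e^{-cx})$. Hence $\mathrm{Reg}_{\omega'}\le x(R(\omega')+4\epsilon)+o(1)$, uniformly on $\Omega$. In \eqref{eq:jointsurv}, the first constant does not depend on $\theta$, and the second term does not depend on $\epsilon$. Letting $\epsilon$ tend to $0$ slowly enough with $x$ therefore achieves $(E,R)$.
\end{proof}

\subsection{Capped crowd}
\begin{proof}[Proof of Theorem~\ref{th:cap}]
(i) An uncapped agent can simulate a capped one. It sets the surplus subjects aside and gives arm $1$ to them and their descendants. Online, it serves them only after the simulated crowd has died. If the uncapped crowd is dead at step $T$, so is the simulated one. Thus \eqref{eq:onlinelb} and \eqref{eq:batchlb} hold for capped algorithms. Since $T/x\to\infty$, achievable profiles lie in $\Eon$ online, and in every $S_t$ in batches.

Conversely, use the algorithms of Theorems~\ref{th:online} and~\ref{th:batched}, and restart them after each truncation. There are at most $T$ runs, each from a crowd of at least $x$. The extinction bound is multiplied by at most $T=e^{o(x)}$.

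(ii) The inequality $\sum_k(1-\og_k)\E_\theta M_k(T)\le x$ remains true with a cap, and there are at most $x_\top T$ pulls. By \eqref{eq:dual}, the expected reward is at most $\rho x_\top T+\mu x$. A crowd that dies by step $\lceil\sqrt{xT}\rceil$ earns $o(x_\top T)$. Part (i), applied to this shorter horizon, shows that $E\in\Eba$ is necessary.

For sufficiency, fix a small $\epsilon$. Run Algorithm~\ref{alg:batched} as in Theorem~\ref{th:batched}(ii) until the crowd reaches $x/\epsilon^3$. For large $x$, the cap plays no role in this phase. By Lemma~\ref{lem:batched}, it ends within $\mathcal O(x)=o(T)$ batches, except with probability $Ce^{-x(E(\theta)-\epsilon)}$. Next, split one batch evenly among the arms. Let $\hat w$ maximize the empirical reward among the mixtures of empirical growth at least $1+3\epsilon$, and let it be arbitrary if there is none. From then on, draw the arm of each subject independently from $\hat w$.

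Suppose that $\epsilon$ is small enough, depending on $\theta$. We apply Hoeffding's inequality to each batch in turn. Except with probability $CTe^{-cx/\epsilon}\le e^{-Hx}$, where $c$ does not depend on $\epsilon$, the following statements hold.
\begin{itemize}[nosep]
\item The estimates are $\epsilon$-accurate, and at least $cx/\epsilon^3$ subjects remain after the even batch.
\item In every later batch, the average growth and reward are within $\epsilon$ of their means.
\end{itemize}
On this event $\hat w$ has mean growth at least $1+2\epsilon$. Its mean reward is at least $\rho-\mathcal O_\theta(\epsilon)$, as one sees by moving a weight $\mathcal O_\theta(\epsilon)$ of an optimal mixture to a supercritical arm. The crowd grows by a factor at least $1+\epsilon$ per batch. It reaches the cap after $\mathcal O(\ln x_\top)=o(T)$ batches and stays there. The total reward is at least $(\rho-\mathcal O_\theta(\epsilon)-o(1))x_\top T$. Finally, let $\epsilon$ tend to $0$ slowly enough with $x$.
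\end{proof}

\subsection{Examples}
In a logistic class, put $\beta_k(p)=\bar z_k+\sqrt{\E_pz_k^2}$ and $\beta(p)=\max_k\beta_k(p)$. By \eqref{eq:logistic}, $\lambda^*=2z^*$, where $z^*=\max(0,\max_kz_k)$. We claim that
\begin{equation}\label{eq:sandwich}
\beta_k(p)/\cosh^2b\ \le\ \lambda_k(p)\ \le\ \beta_k(p).
\end{equation}
Let $a=\phi^{-1}(\E_p\phi(z_k))\ge|\bar z_k|$ and $\chi=1/\cosh^2b$. The function $t\mapsto\phi(\sqrt t)$ is concave, so $a^2\le\E_pz_k^2$. This is the upper bound. Next, $\phi''\ge\chi$ on $[-b,b]$ and $\phi'(t)\le t$ for $t\ge0$, so
\[
\chi\,\mathrm{Var}_p(z_k)/2\le\phi(a)-\phi(\bar z_k)\le(a^2-\bar z_k^2)/2 .
\]
Thus $\lambda_k(p)\ge\bar z_k+(\bar z_k^2+\chi\,\mathrm{Var}_p(z_k))^{1/2}$. The right side is concave in $\chi$, nonnegative at $\chi=0$, and equal to $\beta_k(p)$ at $\chi=1$. This proves the lower bound.

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
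The upper bounds adapt the dimension argument of \citet{RVR}. Add a fictitious feature $v_0=0$, and let $k(\theta)\in\{0,\dots,K\}$ attain $z^*(\theta)$.

(i) Let $\bar\theta$ and $\Sigma$ be the mean and covariance of $\theta$ under $p$, and let $\beta>\beta(p)$. Squaring $\sqrt{\E_pz_k^2}\le\beta-\bar z_k$ gives $\bar z_k\le\beta/2-v_k^\top\Sigma v_k/(2\beta)$ for all $k\ge0$. Put $A=\E_p[v_{k(\theta)}^\top\Sigma v_{k(\theta)}]$. The vector $\theta-\bar\theta$ lies in the range of $\Sigma$, and $\E_p[(\theta-\bar\theta)^\top\Sigma^+(\theta-\bar\theta)]\le d$. By the Cauchy--Schwarz inequality,
\[
\E_pz^*=\E_p\ip{\bar\theta}{v_{k(\theta)}}+\E_p\ip{\theta-\bar\theta}{v_{k(\theta)}}\le\frac\beta2-\frac A{2\beta}+\sqrt{dA}\le\frac{(d+1)\beta}2 .
\]
So $\ip p{\lambda^*}\le(d+1)\beta(p)$, and \eqref{eq:sandwich} gives the upper bound. For the example, take the $d$ coordinate vectors $e_i$ as features and the $d$ models $b(2e_i-\mathbf 1)$. Then $\lambda^*=2b$, and \eqref{eq:logistic} gives $\Lambda=2b/d$ at the uniform prior. Hence $d\le\Pon\le K=d$.

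(ii) By symmetry, $\beta(p)\ge\max_k\sqrt{\E_pz_k^2}$. The Cauchy--Schwarz step, with $\E_p\theta\theta^\top$ in place of $\Sigma$ and no centring, gives $\E_pz^*\le\sqrt d\,\beta(p)$. This proves the upper bound. For the example, take the features $\pm e_i$ and the models $\pm be_i$. Then $\lambda^*=2b$, and $\Lambda\le b/\sqrt d$ at the uniform prior. Each of the $2d$ arms is the only supercritical arm of one model. A splitting rule gives some arm a share of at most $1/(2d)$, so its price is at least $2d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batching}]
(i) Let $z_k$, $z^*$ and $\beta$ refer to the unscaled class, and put $\Pi_0=\sup_p\ip p{2z^*}/\beta(p)$. By \eqref{eq:sandwich}, $\Pi_0\le\Pon\le\Pba$ for every $b$. Let $c>\Pi_0$ and $E=2z^*/c$. It suffices to prove that $bE\in\Eba$ for small $b$.

Choose $\xi\in(0,\min_\theta E(\theta))$ such that $f(p):=\ip pE+\xi\|p\|_2<\beta(p)$ for all $p$. Let $S$ be the Euclidean ball with centre $bE$ and radius $b\xi$. For small $b$ it is a set of profiles, and $h_S=bf$. We show that $S\subset\T S$, which suffices by Property~\ref{pr:fixed}. By \eqref{eq:logistic}, uniformly in $p$ and $k$,
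\[
\psi_k(p,h_S(p))-h_S(p)=b^2\big(Q_k(p)+o(1)\big),\qquad Q_k(p)=\tfrac12\big[\E_pz_k^2-(f(p)-\bar z_k)^2\big].
\]
Since $0<f<\beta$, we have $\max_kQ_k>0$ everywhere. By compactness, there are $c_1,c_2>0$ such that every prior $p_0$ has an arm $k$ with $Q_k(p)\ge c_1$ whenever $\|p-p_0\|_2\le c_2$.

Every point of $S$ lies below a point $u=b(E+\xi p_0/\|p_0\|_2)$, for some prior $p_0$. We have
\[
h_S(p)-\ip pu=b\xi\big(\|p\|_2-\ip p{p_0}/\|p_0\|_2\big)\ge0 .
\]
When $\|p-p_0\|_2\ge c_2$, this difference is at least $c_3b$ for a constant $c_3>0$, which dominates the terms of order $b^2$. So for small $b$, the arm $k$ attached to $p_0$ satisfies $\ip pu\le\psi_k(p,h_S(p))$ for all $p$. It is a witness for $u\in\T S$, and $\T S$ is closed under lowering.

(ii) Let $\Theta=[K]$. Growth is logistic, with $z_k(\theta)=1$ if $k=\theta$ and $z_k(\theta)=-b$ otherwise. Thus $\lambda^*=2$. Each pull also shows an independent signal in $[K]$, which may be encoded in the reward. The signal takes each value other than $\theta$ with probability $\xi$.

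At a point mass $h\le2$, by Theorem~\ref{th:online}(i) and Theorem~\ref{th:batched}. So a profile $E\in\T\Eba$ with witness $w$ satisfies $E(\theta)\le2w_\theta+\ln(1+e^{-2b})$. It follows that $\Pba\ge2/(2/K+e^{-2b})$. This is at least $K-\epsilon$ for large $b$, whatever $\xi$ is.

Online, put $\alpha=\epsilon/(1+\epsilon)$. If some $p_\theta\ge1-\alpha$, joint concavity gives $\psi_k(p,2p_\theta)\ge2p_\theta$ for the arm $k=\theta$, so $\Lambda(p)\ge2(1-\alpha)$. Otherwise, the geometric mean of the signal laws has mass at most $K\xi^\alpha$. For small $\xi$, this makes $\psi_k(p,\cdot)\ge2$, so $\Lambda(p)\ge2$. Hence $\Pon\le1/(1-\alpha)=1+\epsilon$.
\end{proof}

\end{document}
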